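# Stop-Gradient Training of Reversibility-Based Samplers Can Require More Metropolis Steps Than Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative sampler can be trained without data by running $m$ Metropolis steps from each output and penalizing the asymmetry of the resulting pairs in Maximum Mean Discrepancy. Li, Wang and Zhang do this with a surrogate gradient that does not pass through the chain, and leave its dynamics open. We prove a lower bound on $m$ in the infinite-batch limit. Fix a dimension, a number $L$, and a smooth kernel satisfying a nondegeneracy and symmetry condition, such as a Gaussian or inverse multiquadric kernel. For every sufficiently small Gaussian proposal step, we construct a smooth two-well target that is linearly unstable under training whenever $m$ is at most $L$ times the mixing time from the wells. The same target works for all generators that can move the two modes independently with a prescribed condition number, including the infinite-capacity generator. For the generator that translates the two modes, we find the asymptotically sharp threshold, which depends on neither the kernel nor the dimension. If the wells have hard walls, training this generator below the threshold fails to converge to the target from almost every initial condition.

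***Keywords:*** generative sampler; detailed balance; surrogate gradient; mixing time; lower bound

***Mathematics Subject Classification:*** 65C05; 60J22; 68T07

## 1 Introduction

Markov Chain Monte Carlo (MCMC) samples a Boltzmann distribution $\pi\propto e^{-U}$ using only energy differences, but each nearly independent sample costs about one mixing time. A trained generator produces a sample in one network evaluation. It is therefore attractive to let a short chain supervise a generator, in the hope that many small corrections accumulate during training. This is the idea of amortised MCMC [2] and of one-step implicit samplers [3].

Li, Wang and Zhang [1] build such a method, RevGen, on detailed balance. They draw $X$ from the generator law $p_\theta$, obtain $Y$ by $m$ Metropolis steps, and minimize the squared Maximum Mean Discrepancy (MMD) [4]
$$\mathcal L(\theta)=\mathrm{MMD}^2\big(\mathrm{Law}(X,Y),\,\mathrm{Law}(Y,X)\big).$$
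Under tightness and positivity assumptions they show that $\mathcal L\to0$ implies $p_\theta\to\pi$ weakly. Their algorithm, however, treats $Y$ as a constant and follows a surrogate gradient $\hat g$. They observe that $\hat g$ vanishes at the target and ask whether it gives a descent direction. They argue heuristically that it should for local proposals, and leave the dynamics open [1, Section 4.2.2]. Their continuous experiment uses $m=3$.

It is classical that detached gradients can diverge in temporal-difference learning [5, 6], although reversibility restores a gradient structure there [7]. MacKay [8] gave examples in which one-step contrastive divergence fails. Recent work shows that drifting fields need not be conservative [9], proves convergence of some stop-gradient regressions [10], and exhibits instabilities caused by the order of finite gradient steps [11]. The closest positive result we know is that of Pauline et al. [3], who prove convergence of an idealized method with exact Langevin diffusion and a Wasserstein loss. We know of no earlier lower bound on the chain length needed for the MMD update to be stable.

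In this paper, we show that the chain may have to run beyond its mixing time. The example has a heavy well and a light well at distance $R\varepsilon$, where $\varepsilon$ is the step of a Gaussian random-walk proposal. From the wells, the distance of the chain to equilibrium decays like $e^{-m/\tau}$ for an explicit $\tau$. Our results are the following.

- **A lower bound with a universal threshold.** Let the kernel satisfy (K1) and (K2) below, let $R>\sqrt2$, and define $s_*>0$ by
$$\frac{e^{s_*}-1}{s_*}=\frac{R^2}{2}.\tag{1.1}$$
For small $\varepsilon$ and suitable wells, the target is linearly unstable for all $m\le(1-o(1))s_*\tau$. This holds for every generator that can move the two modes independently with a prescribed condition number (Theorem 4.1). Since $s_*\to\infty$ with $R$, no fixed multiple of the mixing time suffices.
- **Sharpness.** For the generator that translates the modes, the same target is linearly stable for all $m\ge(1+o(1))s_*\tau$.
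- **Failure of descent and of convergence.** Below the threshold, the update increases $\mathcal L$ at points arbitrarily close to the target. With hard walls, training the translation generator fails to converge weakly to $\pi$ from almost every initial condition (Theorem 4.2).
- **Every step size for standard kernels.** For smooth scale mixtures of Gaussian kernels, which include the kernel of the continuous experiment in [1], a lower bound $m>s_0\tau$ holds for every $\varepsilon$. Here $s_0>0$ depends on the kernel and on $\varepsilon$ (Theorem 5.1).

All results concern continuous state spaces and the infinite-batch surrogate gradient. The targets depend on $\varepsilon$, and their wells are narrow compared with $\varepsilon$. These are worst-case bounds, and they do not contradict the experiments in [1].

Section 2 reviews the objective and linearizes the update. Section 3 constructs the target, and Section 4 proves the main results. Section 5 treats arbitrary step sizes and moderate mode weights, and Section 6 concludes.

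## 2 Preliminaries

In this section, we express the loss and the surrogate gradient through one feature map and state our assumptions on the kernel.

### 2.1 Metropolis Dynamics and the Reversibility Loss

Let $q$ be the density of $N(0,\varepsilon^2I_d)$, and let $\pi=e^{-U}/Z$. The Metropolis kernel is
$$P(x,dy)=p(x,y)\,dy+(1-\ell(x))\,\delta_x(dy),$$
where
$$p(x,y)=q(x-y)\min\{1,e^{U(x)-U(y)}\},\qquad \ell(x)=\int p(x,y)\,dy.$$
Proposals with $U(y)=+\infty$ are always rejected.

Let $k$ be a positive definite kernel on $\mathbb R^{2d}$ with reproducing kernel Hilbert space $\mathcal H$. Put $\Phi(x,y)=k_{(x,y)}-k_{(y,x)}\in\mathcal H$, and define
$$S_m(x)=\int\Phi(x,y)\,P^m(x,dy),\qquad T_m(x)=\int D_1\Phi(x,y)\,P^m(x,dy).$$
Here $D_1$ is the derivative in the first argument, so $T_m(x)$ is a linear map $\mathbb R^d\to\mathcal H$.

A *generator* is a $C^1$ map $\theta\mapsto G_\theta\in L^2(\rho_0;\mathbb R^d)$, where $\rho_0$ is the latent law and $\theta$ ranges over a Euclidean or Hilbert space. Let $J_\theta$ be its derivative and $p_\theta$ the law of $G_\theta$. With $\Psi(\theta)=\mathbb E\,S_m(G_\theta)$, the loss and the infinite-batch surrogate gradient of [1] are
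$$\mathcal L(\theta)=\|\Psi(\theta)\|^2,\qquad \hat g(\theta)=2J_\theta^*\big[T_m(G_\theta)^*\Psi(\theta)\big].\tag{2.1}$$
The true gradient has $DS_m$ in place of $T_m$. The two agree if $P^m(x,\cdot)=\pi$ for all $x$. By *training* we mean the flow $\dot\theta=-\hat g(\theta)$.

### 2.2 Linearization at the Target

We call $\theta^*$ an *exact sampler* if $X:=G_{\theta^*}$ has law $\pi$. Write $J=J_{\theta^*}$, and define $\mathcal A,\mathcal B:L^2(\rho_0;\mathbb R^d)\to\mathcal H$ by
$$\mathcal Av=\mathbb E[DS_m(X)v],\qquad \mathcal Bv=\mathbb E[T_m(X)v].$$

**Proposition 2.1.** *Suppose that $S_m$ and $T_m$ are bounded with bounded continuous derivatives. At an exact sampler, $\hat g$ vanishes and has derivative*
$$H=2J^*\mathcal B^*\mathcal AJ.$$
*If $H$ has a negative eigenvalue, then $\langle\hat g,\nabla\mathcal L\rangle<0$ at points arbitrarily close to $\theta^*$.*

*Proof.* Detailed balance gives $\Psi(\theta^*)=0$. By dominated convergence, $\Psi$ is $C^1$ with $D\Psi(\theta^*)=\mathcal AJ$, and the operator applied to $\Psi$ in (2.1) is continuous in $\theta$. This gives the formula for $H$. In the same way, $\nabla\mathcal L$ has derivative $2(\mathcal AJ)^*\mathcal AJ$ at $\theta^*$.

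If $Hv=-tv$ with $t>0$ and $v\neq0$, then $\mathcal AJv\ne0$. At $\theta^*+hv$ we therefore have
$$\langle\hat g,\nabla\mathcal L\rangle=-2th^2\|\mathcal AJv\|^2+o(h^2)<0$$
for small $h\neq0$. ∎

We call $\theta^*$ *linearly unstable* if $H$ has a negative eigenvalue. In finite dimension, we call it *linearly stable* if all eigenvalues of $H$ have positive real part.

### 2.3 Admissible Kernels

Our first assumption is regularity.

**(K1)** The map $\Phi:\mathbb R^{2d}\to\mathcal H$ is $C^2$, and it is bounded together with its first two derivatives.

Since $\Phi(x,y)=-\Phi(y,x)$, its Taylor expansion has the form
$$\Phi(x,y)=\Gamma(x-y)+\tfrac12Q(x,x)-\tfrac12Q(y,y)+\Lambda(x,y)+o(|x|^2+|y|^2),\tag{2.2}$$
with $\Gamma$ linear, $Q$ symmetric bilinear, and $\Lambda$ antisymmetric bilinear.

**(K2)** The vectors $\Gamma e_j$ and $Q(e_j,e_l)$, $j\le l$, are linearly independent, and they are orthogonal to all values of $\Lambda$.

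The orthogonality is automatic for $d=1$, where $\Lambda=0$.

**Gaussian scale mixtures.** By this we mean kernels
$$k(v,v')=\psi\big(\tfrac12|v-v'|^2\big),\qquad \psi(r)=\int e^{-\beta r}\,\nu(d\beta),\tag{2.3}$$
where $\nu$ is a nonzero finite positive measure on $(0,\infty)$ with finite second moment. Gaussian kernels, inverse multiquadrics and their sums have this form.

The spectral measure of such a kernel has a positive radial density in $(\xi,\xi')\in\mathbb R^{2d}$ with finite fourth moments. This gives (K1). In the spectral representation, $\Gamma e_j$, $Q(e_j,e_l)$ and $\Lambda(e_j,e_l)$ are constant multiples of
$$\xi_j-\xi_j',\qquad \xi_j\xi_l-\xi_j'\xi_l',\qquad \xi_j\xi_l'-\xi_l\xi_j'.$$
The first two families are linearly independent, and they are orthogonal to the third by parity. Hence (K2) holds.

**Additive kernels.** Let $k((x,y),(x',y'))=k_0(x,x')+k_0(y,y')$, where $k_0$ is a Gaussian scale mixture on $\mathbb R^d$. Then $\Lambda=0$, and the same argument gives (K1) and (K2). In this case $\mathcal L=2\,\mathrm{MMD}_{k_0}^2(p_\theta,p_\theta P^m)$. Section 4 therefore also applies to the stationarity objective of [2, 3] when it is used with this MMD and a random-walk Metropolis chain.

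## 3 A Two-Well Target

In this section, we construct the example, specify the generators it covers, and explain the mechanism.

### 3.1 Construction

Let $a=R\varepsilon e_1$, $0<\eta\le\frac12$ and $0<\delta\le\min\{\frac12,|a|/4\}$. The wells are the open balls
$$\Omega_0=B(0,\delta),\qquad \Omega_1=B(a,\eta^{1/d}\delta),\qquad \Omega=\Omega_0\cup\Omega_1.$$
Thus $\Omega=\{\phi<0\}$, where
$$\phi(x)=\frac{(|x|^2-\delta^2)\,(|x-a|^2-\eta^{2/d}\delta^2)}{(1+|x|^2)^{3/2}}.$$

Fix a smooth convex function $u$ with $u=0$ on $(-\infty,0]$, $u>0$ on $(0,\infty)$, and $u'\le1$. For $1\le\lambda<\infty$, set
$$U=u(\lambda\phi).$$
The target then has a smooth positive density with exponential tails. We also allow hard walls, $\lambda=\infty$, meaning that $U=0$ on $\Omega$ and $U=+\infty$ elsewhere.

In both cases the weights $\alpha_i=\pi(\Omega_i)$ satisfy $\alpha_1=\eta\alpha_0$. Define
$$\tau=\frac1{|\Omega|\,q(a)},\qquad \mathrm{tv}(m)=\sup_{x\in\Omega}\|P^m(x,\cdot)-\pi\|_{TV},\qquad t_{\rm mix}=\min\{m:\mathrm{tv}(m)\le\tfrac14\}.$$

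### 3.2 Generator Architectures

At an exact sampler, let
$$\Pi v=\big(\mathbb E[v\mid X\in\Omega_0],\ \mathbb E[v\mid X\in\Omega_1]\big)\in\mathbb R^{2d}.$$
Then $\Pi J$ sends a parameter change to the displacements of the two mode means.

**Definition 3.1 (Flexibility).** An exact sampler is *$\kappa$-flexible*, for $\kappa\ge1$, if $J\ne0$ and
$$(\Pi J)(\Pi J)^*\succeq\kappa^{-2}\|J\|^2I_{2d}.$$

The number of parameters is unrestricted. There are three basic examples.

- **Infinite capacity.** If $\theta=G\in L^2(\rho_0;\mathbb R^d)$, then $J=I$, and every exact sampler is $1$-flexible.
- **The translation generator.** Take the latent variable $X\sim\pi$ and $\theta=(\theta_0,\theta_1)\in\mathbb R^{2d}$. Let $G_\theta=X+\theta_0$ if $X$ is closer to $0$ than to $a$, and $G_\theta=X+\theta_1$ otherwise. At $\theta^*=0$ we have $\Pi J=I$ and $\|J\|\le1$, so $\theta^*$ is $1$-flexible.
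- **Residual networks.** Let $G_\theta=X+f_\theta(X)$ for a fixed network with $f_{\theta^*}=0$ and bounded continuous parameter gradient. Suppose that its tangent kernel matrix at the points $0,a$ is nonsingular. Then $\kappa$ stays bounded as $\delta\to0$.

A fixed positive definite preconditioner $C$ replaces $J$ by $JC^{1/2}$, so it only changes $\kappa$. The definition is nevertheless a restriction. A continuous generator that shifts mass across the barrier can have a very large $\|J\|$, and our results need not cover it.

The parameters are chosen in the following order.

**Definition 3.2 (Sharp wells).** For fixed $k,\varepsilon,R$, a statement holds *for sharp wells* if it holds for all sufficiently small $\eta$, every $\kappa\ge1$, all $\delta\le\delta_0(\eta,\kappa)$, and all $\lambda\in[\lambda_0(\eta,\delta),\infty]$. Here $\delta_0>0$ and $\lambda_0<\infty$, and none of these bounds depends on $m$ or on the generator.

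### 3.3 The Mechanism

The following heuristic is not used in the proofs. Take $d=1$, and suppose that the generator puts the light mode at $x$ instead of $a$. Within $m$ steps, a fraction $w(x)\approx1-e^{-m|\Omega|q(x)}$ of that mode jumps to the heavy well. The return flow does not depend on $x$.

At small scales, the kernel mainly measures how the chain changes the first two moments. A tiny shift of the heavy mode cancels the change in the first moment. The second moment then drives the light mode by
$$\dot x\;\propto\;-x\,\big[x^2w(x)-a^2w(a)\big].$$
If $x^2w(x)$ decreases at $a$, an outward error makes the chain appear to increase the variance, and the generator moves further outward. The true gradient would contain the derivative of $x^2w(x)$ and reverse this motion. That derivative vanishes at $a$ exactly when $m/\tau$ solves (1.1).

## 4 Theoretical Analysis

In this section, we reduce stability to the spectrum of a $d\times d$ matrix, uniformly in $m$, and then compute this matrix. We assume (K1) throughout. Unless indicated otherwise, the constants $c,C$ and the $O(\cdot)$ terms depend only on $d,k,\varepsilon,R$.

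### 4.1 Estimates Uniform in the Number of Steps

The first lemma shows that the walls are negligible. It is proved in Appendix A.

**Lemma 4.1.** *For each $m$ and $\lambda\le\infty$, the maps $S_m,T_m$ are bounded with bounded continuous derivatives. For fixed $\eta$ and $\delta$,*
$$\pi(\Omega^c)+\sup_{m\ge1}\int_{\Omega^c}\|DS_m\|^2\,d\pi\longrightarrow0\qquad(\lambda\to\infty).$$

Put
$$s=m/\tau,\qquad w_0=1-e^{-m|\Omega|q(0)},\qquad w_1=1-e^{-s},\qquad \zeta=\eta+\delta.$$
Concavity of $1-e^{-t}$ gives $e^{-R^2/2}\le w_1/w_0\le1$. Since $w_0$ increases with $m$, taking $\delta$ small and then $\lambda$ large ensures that for all $m$,
$$Zq(0)\le\tfrac12,\qquad \pi(\Omega^c)\le\delta^2,\qquad \int_{\Omega^c}\|DS_m\|^2\,d\pi\le\delta^2w_0^2.\tag{4.1}$$
We assume (4.1) from now on.

Let $\chi(s)=s/(e^s-1)$, with $\chi(0)=1$ and $\chi(\infty)=0$. Define linear maps $\mathbb R^d\to\mathcal H$, continuous in $s\in[0,\infty]$, by
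$$
\begin{aligned}
A(s)&=D_1\Phi(a,0)-\chi(s)\,\varepsilon^{-2}\,\Phi(a,0)\,a^\top,\\
B(s)&=e^{-s}D_1\Phi(a,a)+(1-e^{-s})D_1\Phi(a,0).
\end{aligned}
$$

**Lemma 4.2.** *Let $K=\Omega$ if $\lambda<\infty$, and $K=B(0,|a|+2)$ if $\lambda=\infty$. For all $m\ge1$,*
$$\|T_m\|+\|DT_m\|\le C,\qquad \|DS_m\|+\|D^2S_m\|\le Cw_0\qquad\text{on }K.\tag{4.2}$$
*Moreover,*
$$
\begin{aligned}
T_m(0)&=\Gamma+O(\zeta),& DS_m(0)&=w_0\big(\Gamma+O(\zeta)\big),\\
T_m(a)&=B(s)+O(\zeta),& DS_m(a)&=w_1\big(A(s)+O(\zeta)\big).
\end{aligned}\tag{4.3}
$$

*Proof.* Write $p_x=p(x,y)\,dy$. Conditioning on the first accepted move gives
$$P^m(x,\cdot)=(1-\ell(x))^m\delta_x+\sum_{j=0}^{m-1}(1-\ell(x))^j\,p_xP^{m-1-j}.\tag{4.4}$$

For $x\in K$ we have $p(x,y)=q(x-y)e^{-U(y)}$. Hence
$$\ell=Z\,(q*\pi)\le\tfrac12,\qquad p_x=\ell(x)f(x,y)\,\pi(dy),\qquad f(x,y)=\frac{q(x-y)}{(q*\pi)(x)}.$$
Since $\pi(\Omega)\ge3/4$, we have $q*\pi\ge c$ on $K$. Thus $f$ and its first two $x$-derivatives are bounded by $C$, and $|\nabla\ell|+|\nabla^2\ell|\le C\ell$.

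Let $(Y_n)$ be the stationary chain, and put
$$c_j=\ell(1-\ell)^j,\qquad w=\sum_{j<m}c_j=1-(1-\ell)^m.$$
Since $\Phi(x,x)=0$, (4.4) gives
$$
\begin{aligned}
S_m(x)&=\sum_{j<m}c_j(x)\,\mathbb E\big[f(x,Y_0)\,\Phi(x,Y_{m-1-j})\big],\\
T_m(x)&=(1-w(x))D_1\Phi(x,x)+\sum_{j<m}c_j(x)\,\mathbb E\big[f(x,Y_0)\,D_1\Phi(x,Y_{m-1-j})\big].
\end{aligned}\tag{4.5}
$$

Logarithmic differentiation shows that $|\nabla c_j|+|\nabla^2c_j|\le Cc_j(1+j\ell)^2$. The numbers $(c_j)_{j\ge0}$ form a geometric law under which $(1+j\ell)^2$ has bounded mean. Conditioning on $j<m$ can only lower that mean. Therefore
$$\sum_{j<m}\big(|\nabla c_j|+|\nabla^2c_j|\big)\le Cw\le Cw_0,\tag{4.6}$$
where the last step uses $-\log(1-\ell)\le4|\Omega|q(0)$. Now (4.2) follows from (4.5) and (K1).

By stationarity, $\mathbb E\min\{1,|Y_n|\}\le2\zeta$ for every $n$. Also $\mathbb Ef(x,Y_0)=1$. Hence the expectations in the first line of (4.5) equal $\Phi(x,0)+O(\zeta)$ in $C^1(K)$, and those in the second equal $D_1\Phi(x,0)+O(\zeta)$. With (4.6), this gives
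$$
\begin{aligned}
DS_m(x)&=w(x)\big[D_1\Phi(x,0)+\Phi(x,0)\,\nabla\log w(x)^\top+O(\zeta)\big],\\
T_m(x)&=(1-w(x))D_1\Phi(x,x)+w(x)D_1\Phi(x,0)+O(\zeta).
\end{aligned}
$$

It remains to evaluate $w$. Put $h=-\log(1-\ell)$, so that $w=1-e^{-mh}$ and $\nabla\log w=\chi(mh)\nabla\log h$. We have $q*\pi=q+O(\zeta)$ in $C^1$, $Z=|\Omega|(1+O(\delta))$ and $\ell=O(\delta)$. For $x\in\{0,a\}$ it follows that
$$\log h(x)=\log\big(|\Omega|q(x)\big)+O(\zeta),\qquad \nabla\log h(x)=-x/\varepsilon^2+O(\zeta).$$
The functions $e^{-t}$, $\chi(t)$ and $\log(1-e^{-t})$ are Lipschitz in $\log t$ on $(0,\infty)$. Substitution therefore gives (4.3), uniformly in $m$. ∎

**Lemma 4.3.** *Let $\gamma>0$. For sharp wells, $|\mathrm{tv}(m)-e^{-m/\tau}|\le\gamma$ for all $m$.*

*Proof.* Since $\pi$ has no atoms, the preceding proof gives
$$\mathrm{tv}(m)\ge(1-\ell(a))^m=e^{-s}+O(\zeta).$$

For $x\in\Omega$ we have $P(x,dy)\ge\underline q\,1_\Omega(y)\,dy$, where $\underline q=\inf_{x,y\in\Omega}q(x-y)=q(a)(1+O(\delta))$. By (4.1), we also have $P(x,\Omega^c)\le\pi(\Omega^c)$. Couple a chain started in $\Omega$ with a stationary chain, using the minorization while both remain in $\Omega$. This yields
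$$\mathrm{tv}(m)\le e^{-m\underline q|\Omega|}+(2m+1)\,\pi(\Omega^c).$$
The first term is $e^{-s}+O(\delta)$, uniformly in $m$.

Choose $m_0$ with $e^{-m_0/\tau}\le\gamma/2$. For small $\delta$ and large $\lambda$, we get $\mathrm{tv}(m)\le e^{-s}+\gamma/2$ for $m\le m_0$. Monotonicity of $\mathrm{tv}$ handles $m>m_0$. ∎

### 4.2 A Stability Criterion

Let the superscript $\perp$ denote orthogonal projection onto $(\operatorname{ran}\Gamma)^\perp\subset\mathcal H$. Define the $d\times d$ matrix
$$\Sigma(s)=B(s)^*A(s)^\perp.$$

**Proposition 4.1.** *Suppose that $\Gamma$ is injective. Let $I_-,I_+\subset[0,\infty]$ be compact sets such that $\det\Sigma<0$ on $I_-$, and all eigenvalues of $\Sigma$ have positive real part on $I_+$. For sharp wells:*

*(i) if $m/\tau\in I_-$, every $\kappa$-flexible exact sampler is linearly unstable;*

*(ii) if $m/\tau\in I_+$, the translation generator is linearly stable at $\theta^*=0$.*

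*Proof.* By (4.1) and (4.2), in operator norm,
$$\mathcal A=\big(\alpha_0DS_m(0),\,\alpha_1DS_m(a)\big)\Pi+O(w_0\delta),\qquad \mathcal B=\big(\alpha_0T_m(0),\,\alpha_1T_m(a)\big)\Pi+O(\delta).$$
Also $\|\mathcal A\|\le Cw_0$, $\|\mathcal B\|\le C$ and $\alpha_0\ge1/2$. With $F=\Pi J$, we obtain
$$\widetilde H:=\frac{H}{2w_0\alpha_0^2}=F^*MF+\mathcal E,\qquad \|\mathcal E\|\le C\delta\|J\|^2,\tag{4.7}$$
where
$$M=\begin{pmatrix}I&0\\0&\eta I\end{pmatrix}N\begin{pmatrix}I&0\\0&\eta\frac{w_1}{w_0}I\end{pmatrix},\qquad N=\big(T_m(0),T_m(a)\big)^*\Big(\frac{DS_m(0)}{w_0},\frac{DS_m(a)}{w_1}\Big).$$
By (4.3),
$$N=\begin{pmatrix}\Gamma^*\Gamma&\Gamma^*A(s)\\B(s)^*\Gamma&B(s)^*A(s)\end{pmatrix}+O(\zeta).\tag{4.8}$$
The Schur complement of $\Gamma^*\Gamma$ in the displayed matrix is $\Sigma(s)$.

(i) For small $\zeta$, (4.8) gives $\det N\le-c$ uniformly on $I_-$. Thus
$$\|M\|\le C,\qquad \det M\le-c_\eta<0,\tag{4.9}$$
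with $c_\eta$ independent of $\delta$, $\lambda$ and $m$.

Rescale the parameter so that $\|J\|=1$. Then $\|F\|^2\le2/\eta$ and $\det FF^*\ge\kappa^{-4d}$. For small $\delta$, the function
$$\Delta(t)=\det\big(tI_{2d}+MF(I+\mathcal E/t)^{-1}F^*\big)$$
is continuous on $[\sqrt\delta,\infty)$ and tends to $+\infty$. At the left endpoint,
$$\Delta(\sqrt\delta)=\det M\,\det FF^*+O_\eta(\sqrt\delta),$$
which is negative for $\delta\le\delta_0(\eta,\kappa)$. Hence $\Delta(t)=0$ for some $t>\sqrt\delta$.

Let $y\ne0$ be a null vector of the corresponding matrix, and put $v=(t+\mathcal E)^{-1}F^*y$. Then $y=-MFv$, so $v\ne0$ and $(t+\mathcal E)v=-F^*MFv$. This says that $\widetilde Hv=-tv$.

(ii) Here $F=I$. Take $\delta\le\eta^3$ and absorb $\mathcal E$ into $N$. Then (4.8) still holds, with error $O(\eta)$. The matrix $\widetilde H$ is similar to $N\operatorname{diag}(I,bI)$, where $b=\eta^2w_1/w_0$.

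Suppose that this matrix has an eigenvalue $z$ with $\operatorname{Re}z\le0$. Since $N_{00}=\Gamma^*\Gamma+O(\eta)$, we have $\|(N_{00}-z)^{-1}\|\le C$. Eliminating the first block shows that $z/b$ is an eigenvalue of
$$N_{11}-N_{10}(N_{00}-z)^{-1}N_{01}.$$
This matrix is bounded, so $z=O(\eta^2)$. It therefore equals $\Sigma(s)+O(\eta)$. For small $\eta$ its eigenvalues have positive real part, uniformly on $I_+$. This contradicts $\operatorname{Re}(z/b)\le0$. ∎

### 4.3 The Sharp Threshold

**Lemma 4.4.** *Assume (K2) and fix $R$. There is a positive definite matrix $V$, depending only on $k$, such that as $\varepsilon\to0$,*
$$|a|^{-2}\Sigma(s)\longrightarrow VD_s,\qquad D_s=\operatorname{diag}\big(1-\tfrac12R^2\chi(s),\,1,\dots,1\big),$$
*uniformly in $s\in[0,\infty]$.*

*Proof.* Taylor's formula for $\Phi$ and $D_1\Phi$ gives, for unit vectors $v$,
$$
\begin{aligned}
\Phi(a,0)&=\Gamma a+\tfrac12Q(a,a)+o(|a|^2),\\
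D_1\Phi(a,0)v&=\Gamma v+Q(a,v)+o(|a|),\\
D_1\Phi(a,a)v&=\Gamma v+Q(a,v)+\Lambda(v,a)+o(|a|).
\end{aligned}
$$
The projection removes the terms containing $\Gamma$. Since $|a|^2/\varepsilon^2=R^2$,
$$|a|^{-1}A(s)^\perp v\to Q(e_1,D_sv)^\perp,\qquad |a|^{-1}B(s)^\perp v\to Q(e_1,v)^\perp+e^{-s}\Lambda(v,e_1),$$
uniformly in $s$. By (K2), the term containing $\Lambda$ is orthogonal to the first limit, and the vectors $Q(e_1,e_j)^\perp$ are linearly independent. Take $V$ to be their Gram matrix. ∎

The main theorem now follows.

**Theorem 4.1.** *Let $d\ge1$, and let $k$ satisfy (K1) and (K2). Let $R>\sqrt2$ and $\gamma\in(0,1)$, and let $s_*$ solve (1.1). For every sufficiently small $\varepsilon$, the following hold for sharp wells, simultaneously for all $m\ge1$.*

*(i) The chain satisfies $|\mathrm{tv}(m)-e^{-m/\tau}|\le\gamma$.*

*(ii) If $m\le(1-\gamma)s_*\tau$, every $\kappa$-flexible exact sampler is linearly unstable, and training increases $\mathcal L$ at points arbitrarily close to it.*

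*(iii) If $m\ge(1+\gamma)s_*\tau$, the translation generator is linearly stable at $\theta^*=0$.*

*Proof.* The function $\chi$ decreases strictly, and $\chi(s_*)=2/R^2$. On $I_-=[0,(1-\gamma)s_*]$ we thus have $\det(VD_s)<0$. On $I_+=[(1+\gamma)s_*,\infty]$, the matrix $VD_s$ is a product of two positive definite matrices, so its eigenvalues are positive.

By compactness and Lemma 4.4, Proposition 4.1 applies to these sets for small $\varepsilon$. The remaining claims follow from Proposition 2.1 and Lemma 4.3. ∎

**Corollary 4.1.** *Let $k$ satisfy (K1) and (K2), and fix $L,\kappa\ge1$ and $\beta\in(0,1)$. For every sufficiently small $\varepsilon$, there are a smooth positive target and an integer $m_0$ with*
$$m_0\ge L\,t_{\rm mix},\qquad \mathrm{tv}(m_0)\le\beta,$$
*such that every $\kappa$-flexible exact sampler is linearly unstable for all $1\le m\le m_0$.*

*Proof.* Take $\gamma=\min\{\beta/2,1/50\}$ and $s_1=\max\{2L,\log(2/\beta)\}$. Choose $R$ so that $(1-\gamma)s_*\ge s_1+1$, and apply Theorem 4.1 with finite $\lambda$. By (4.1), $\tau\ge2$. Part (i) then gives $t_{\rm mix}\le\lceil3\tau/2\rceil\le2\tau$. The integer $m_0=\lceil s_1\tau\rceil$ has the required properties. ∎

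### 4.4 Non-convergence of Training

We next pass from the linearization to the full dynamics. The proof uses the standard cone argument behind the stable manifold theorem; compare the use of that theorem for saddle avoidance in [12].

**Theorem 4.2.** *Consider the translation generator in the setting of Proposition 4.1(i), for instance that of Theorem 4.1(ii). For sharp wells, the following hold.*

*(i) The loss has a nondegenerate global minimum at $\theta^*=0$. Nevertheless, for Lebesgue-almost every $\theta(0)\in\mathbb R^{2d}$, training does not converge to $\theta^*$.*

*(ii) If $\lambda=\infty$, there is $r_0>0$, independent of $\delta$ and $m$, such that for almost every $\theta(0)$,*
$$\limsup_{t\to\infty}|\theta(t)|\ge r_0,\qquad \limsup_{t\to\infty}\|p_{\theta(t)}-\pi\|_{TV}\ge\frac{\eta}{1+\eta},$$
*and $p_{\theta(t)}$ does not converge weakly to $\pi$.*

*Proof.* By (4.7) and (4.9), $H$ is invertible for small $\delta$. Hence $\mathcal AJ$ is injective, and the Hessian $2(\mathcal AJ)^*\mathcal AJ$ of $\mathcal L$ is positive definite.

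After rescaling time, the training field is $f=-\hat g/(2w_0\alpha_0^2)$. It is bounded and $C^1$ by Lemma 4.1, so its flow consists of diffeomorphisms.

*A uniform cone.* The matrices satisfying (4.9) form a compact set, and each has a negative eigenvalue. For such a matrix $M$, choose $\sigma>0$ so that $-M-\sigma I$ has a positive eigenvalue and no eigenvalue on the imaginary axis. Solve Lyapunov's equation on its stable and unstable subspaces. This gives a symmetric matrix $Y$, positive on the unstable subspace, such that
$$YE+E^\top Y\succ2\sigma Y\tag{4.10}$$
for $E=-M$. The strict inequality persists for nearby $E$. By compactness, there is $\rho=\rho(\eta)>0$ such that every $M$ satisfying (4.9) admits a pair $(\sigma,Y)$ for which $Y$ has a positive eigenvalue and (4.10) holds whenever $\|E+M\|\le\rho$.

*A ball on which the cone applies.* We have $Df(0)=-M+O(\delta)$. For small $\delta$, continuity gives $\|Df+M\|\le\rho$ on some ball $|\theta|\le r_0$.

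Now let $\lambda=\infty$ and $|\theta|\le1$. All generated samples then lie in $K$, so (4.2) gives
$$\|\Psi(\theta)\|+\|D\Psi(\theta)-D\Psi(0)\|\le Cw_0|\theta|.$$
Differentiating (2.1) and using (4.2) again yields $\|Df(\theta)+M\|\le C(\delta+|\theta|)$. In this case $r_0$ can therefore be chosen independently of $\delta$ and $m$.

*Almost every trajectory escapes.* Let $z(t)$ be the difference of two solutions that remain in the ball for all $t\ge0$. Then $\dot z=E(t)z$ with $\|E(t)+M\|\le\rho$, and (4.10) gives
$$\frac d{dt}\,z^\top Yz\ge2\sigma\,z^\top Yz.$$
Since $z$ is bounded, we must have $z(0)^\top Yz(0)\le0$.

Fix $v$ with $v^\top Yv>0$. The closed set of points whose forward orbit stays in the ball meets each line parallel to $v$ at most once. It is therefore null by Fubini's theorem. Its preimages under the flow at integer times are also null. Thus $\limsup|\theta(t)|\ge r_0$ for almost every initial condition. This proves (i) and the first bound in (ii).

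Finally, let $\lambda=\infty$, $\delta\le r_0/8$ and $|\theta|\ge r_0/2$. If $|\theta_0|\ge2\delta$, then $p_\theta(\Omega_0)\le\alpha_1\le\alpha_0-\alpha_1$. Otherwise $|\theta_1|\ge2\delta$, and $p_\theta(\Omega_1)=0$. In either case one of the two open wells lacks mass at least $\alpha_1=\eta/(1+\eta)$. This gives the total variation bound, and the portmanteau theorem excludes weak convergence. ∎

For smooth walls, the escape radius obtained in the proof depends on $\lambda$, and we claim no uniform lower bound on the final error.

## 5 Examples

Theorem 4.1 takes both $\varepsilon$ and $\eta$ small. We now show that instability persists when either restriction is relaxed.

### 5.1 Standard Kernels at an Arbitrary Step Size

**Theorem 5.1.** *Let $d\ge1$, let $k$ be a Gaussian scale mixture (2.3), let $\varepsilon>0$ be arbitrary, and take $R=2$. There is $s_0=s_0(k,\varepsilon)>0$ such that, for sharp wells and all $m\le s_0\tau$, every $\kappa$-flexible exact sampler is linearly unstable. The conclusions of Theorem 4.2 also hold.*

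*Proof.* The function $\omega=-\psi'$ is positive, strictly decreasing and convex. Differentiating the kernel gives
$$D_1\Phi(z,z)^*\,\Phi(x,y)=2(x-y)\,\omega\Big(\frac{|x-z|^2+|y-z|^2}{2}\Big).$$
Put $r=|a|^2$. Then $\Gamma^*\Gamma=2\omega(0)I$ and $B(0)^*\Gamma=2\omega(r)I$. Consequently,
$$B(0)^*\Phi(x,0)^\perp=2x\,h(x),\qquad h(x)=\omega\Big(\frac{|x-a|^2+r}{2}\Big)-\frac{\omega(r)}{\omega(0)}\,\omega\Big(\frac{|x|^2}{2}\Big).$$
At $x=a$ we have
$$h(a)=\omega(r/2)\Big(1-\frac{\omega(r)}{\omega(0)}\Big)>0,\qquad \nabla h(a)=\frac{\omega(r)}{\omega(0)}\,|\omega'(r/2)|\,a.$$
The definition of $A(0)$ now yields
$$\Sigma(0)=2h(a)\operatorname{diag}(1+b-R^2,1,\dots,1),\qquad b=\frac{r\,|\omega'(r/2)|}{\omega(0)-\omega(r)}\cdot\frac{\omega(r)}{\omega(r/2)}.$$

By convexity, $\frac r2|\omega'(r/2)|\le\omega(0)-\omega(r/2)\le\omega(0)-\omega(r)$. Hence $b\le2$, and $\det\Sigma(0)<0$ for $R=2$. By continuity, Proposition 4.1 applies with $I_-=[0,s_0]$ for some $s_0>0$. ∎

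Since $\tau\to\infty$ as $\delta\to0$, the theorem covers every fixed $m$. In particular, it gives an unstable target for the MMD term of the continuous experiment in [1], where $d=2$, $\varepsilon=0.1$, $m=3$, and $k$ is a sum of Gaussian and inverse multiquadric kernels.

### 5.2 Moderate Mode Weights

**Proposition 5.1.** *Let $d=1$, $m=1$ and $R=2$, and assume (K1) and (K2). Fix $0<\eta\le e^{-2}$ and $\kappa\ge1$. For sufficiently small $\varepsilon$, then small $\delta$, then large $\lambda$, every $\kappa$-flexible exact sampler is linearly unstable, and the conclusions of Theorem 4.2 hold.*

*Proof.* In Proposition 4.1(i) and Theorem 4.2, smallness of $\eta$ was used only to obtain $\det N\le-c$. We verify this bound directly. Write $\Gamma,Q$ for $\Gamma e_1,Q(e_1,e_1)$, and put $b=e^{-2}$.

Let $\lambda\to\infty$ and then $\delta\to0$. For $x\in\{0,a\}$,
$$T_1(x)\to D_1\Phi(x,x),\qquad \frac{DS_1(x)}{q(0)|\Omega_0|}\to\frac{\partial_x\big[q(x)\Phi(x,0)+\eta\,q(x-a)\Phi(x,a)\big]}{q(0)}.$$
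The ratios $w_i/|\Omega_0|$ have positive limits.

Up to errors $o(a)$ as $\varepsilon\to0$, the two limits of $T_1$ are $\Gamma$ and $\Gamma+aQ$. The two limits of the normalized $DS_1$ are
$$(1-3b\eta)\Gamma-2b\eta\,aQ\qquad\text{and}\qquad(\eta-3b)\Gamma+(\eta-b)\,aQ.$$
The limit of $\det N$ therefore has the sign of
$$\big[(1-3b\eta)(\eta-b)+2b\eta(\eta-3b)\big]\big(\|\Gamma\|^2\|Q\|^2-\langle\Gamma,Q\rangle^2\big)+o(1).$$
The first factor is negative for $0<\eta\le b$, and the second is positive by (K2). ∎

For example, $\eta=1/9$ with hard walls gives mode weights $0.9$ and $0.1$. Almost every training trajectory of the translation generator then has total variation error at least $0.1$ at arbitrarily late times.

## 6 Conclusion

The consistency of the reversibility loss in [1] cannot be extended to a general convergence theorem for its surrogate gradient with a short Metropolis chain. For the kernels and generators considered here, even linear stability can require more than any fixed multiple of the mixing time for each training sample. On the two-well family, the threshold for the translation generator is given asymptotically by (1.1), whichever admissible kernel is used.

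The failure comes from the detached transition. The loss has a nondegenerate minimum at the target, but the update omits the way a displaced mode changes its own escape probability. It remains open whether a similar bound holds for log-concave targets, for kernels designed jointly with the proposal, or for straight-through training of spin systems.

## Appendix A. The Contribution of the Walls

*Proof of Lemma 4.1.* Constants in this proof may depend on $\eta$, $\delta$ and $u$, but not on $m$ or $\lambda$. For $\lambda=\infty$, the map $x\mapsto p_x=q(x-\cdot)1_\Omega$ is smooth into $L^1$, and regularity follows from (4.4). We therefore assume $\lambda<\infty$.

*Regularity.* The function $\phi$ is analytic and nonconstant, so its level sets are null. Its gradient is bounded, and $\nabla\phi(x)-x/|x|\to0$ at infinity.

If $y\in\Omega$, then $p(x,y)=q(x-y)$ for all $x$. If $\phi(y)>0$ and $\phi(y)\ne\phi(x)$, then $U(y)\ne U(x)$. Thus, for each $x$ and almost every $y$, the function $p(\cdot,y)$ is smooth near $x$. Its gradient is dominated by $|\nabla q|+\|\nabla U\|_\infty q$. By dominated convergence, $x\mapsto p_x$ is $C^1$ into $L^1$, with
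$$\|\nabla_xp_x\|_1\le\|\nabla q\|_1+b_\lambda(x),\qquad b_\lambda(x)=|\nabla U(x)|\int_{U(y)>U(x)}q(x-y)\,e^{U(x)-U(y)}\,dy.$$
Since $b_\lambda\le C\lambda$, the regularity claim follows from (4.4) and (K1).

*A bound independent of $m$.* We have $\inf_x\ell(x)\ge c>0$, uniformly in $\lambda$. On bounded sets this follows from $\ell(x)\ge\int_\Omega q(x-y)\,dy$. As $|x|\to\infty$, the probability that a proposal decreases $\phi$ tends to $1/2$, and every such proposal is accepted.

The $x$-derivative of the sum in (4.4) has total variation norm at most
$$\|\nabla_xp_x\|_1\sum_{j\ge0}\big[(1-\ell)^j+j\ell(1-\ell)^{j-1}\big]=\frac{2\,\|\nabla_xp_x\|_1}{\ell}.$$
Since $\Phi(x,x)=0$, it follows that
$$\sup_m\|DS_m(x)\|\le C\big(1+b_\lambda(x)\big).\tag{A.1}$$

*The wall estimate.* The gradient of $\phi$ does not vanish on $\partial\Omega$. Choose $\phi_0>0$ so that it does not vanish on the compact set $\{0\le\phi\le\phi_0\}$. By the coarea formula, the image of Lebesgue measure under $\phi$ has bounded density on $[0,\phi_0]$.

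For $\phi(x)>0$, put $\beta=\lambda u'(\lambda\phi(x))$. Then $|\nabla U(x)|\le C\beta$, and convexity of $u$ gives $U(y)-U(x)\ge\beta(\phi(y)-\phi(x))$. If $0<\phi(x)\le\phi_0/2$, splitting the integral at $\phi(y)=\phi_0$ yields
$$b_\lambda(x)\le C\beta\Big(\int_0^\infty e^{-\beta t}\,dt+e^{-\beta\phi_0/2}\Big)\le C.$$
Elsewhere we use $b_\lambda\le C\lambda$. By (A.1),
$$\sup_m\int_{\Omega^c}\|DS_m\|^2\,d\pi\le C\,\pi(\Omega^c)+\frac{C\lambda^2}{|\Omega|}\int_{\phi>\phi_0/2}e^{-u(\lambda\phi)}\,dx.$$
Finally, $u(t)\ge ct-C$ and $\phi(x)\sim|x|$ at infinity. Hence $\pi(\Omega^c)\to0$ by dominated convergence, and the last integral decays exponentially in $\lambda$. ∎
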